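# On the Rescaling Threshold of Neural Collapse under MSE Loss: Phase Transitions of SGD with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mean squared error (MSE) loss is used with many classes, the true class is often given an extra weight $\alpha>1$. We ask how large $\alpha$ must be when there are $K$ classes and the feature dimension is $d<K-1$. In this regime the vanilla loss has a continuum of global minimizers that make different predictions. We show that minibatch noise and rescaling push along this set in exactly opposite directions. For stochastic gradient descent (SGD) with reshuffling and small step size $\eta$, they balance at an explicit weight $\alpha=1+a_\star\eta$, which is the same for every smooth network with a nondegenerate feature Jacobian. Below this threshold, SGD either merges $K-d$ classes or sends $K-d-1$ classes to the origin. With unconstrained features, the training accuracy then ends at exactly $(d+1)/K$. Above the threshold it stays at $100\%$ with high probability, provided $d$ and $K-d$ exceed a constant times $\log K$. Sampling with replacement has a different threshold and a continuous transition, above which the squared class norms follow a Beta law as $K\to\infty$.

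## 1 Introduction

Late in training, the last layer of a deep classifier often displays *neural collapse* [2]: features concentrate at their class means, the means form a simplex equiangular tight frame (ETF), and the classifier aligns with them. The *unconstrained feature model* [3], which treats the features as free variables, explains this for many losses when $d>K$ [4]. For smaller $d$, the cross-entropy loss leads to spherical codes [5].

Zhou et al. [1] analyzed the MSE loss in every dimension. For $d<K-1$ they proved that the Gram matrix of the optimal class means is a best rank-$d$ approximation of that of the ETF. In their experiments with such $d$, the network fails to fit the training set, and many samples have zero cosine margin. Separately, they used landscape plots to argue for the *rescaled* MSE loss of [6, 7].

All nonzero eigenvalues of the ETF are equal, so its best rank-$d$ approximation is far from unique. A random one classifies every sample correctly once $d\gtrsim\log K$. Global optimality therefore does not determine the accuracy, and the optimizer has to break the tie. This suggests a question that connects the two parts of [1]:

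> *How much rescaling is needed for SGD to choose a minimizer that separates the classes?*

**Contributions.** We answer this question in the limit of small step size.

- **An architecture-independent threshold.** Along the minimizers, reshuffled SGD follows the gradient of the kurtosis of the class means. It ascends below an explicit value of $\alpha$ and descends above it (Theorem 3.1).
- **Characterization of the selected solutions.** The kurtosis has only two kinds of local maximizers, and we determine in which dimensions each is stable (Theorems 3.2 and 3.3).
- **A jump in accuracy.** With unconstrained features, the final training accuracy jumps from $(d+1)/K$ to $1$ at the threshold (Theorem 3.4).
- **A continuous transition for sampling with replacement.** We find its threshold and the limiting law of the class norms on both sides (Theorem 3.5).

The closest earlier work concerns the implicit bias of SGD. Smith et al. [8] showed that reshuffling penalizes the variance of the sample gradients; see also [9], and [10] for momentum. Our expansion over one epoch follows theirs. For independent batches we use the diffusion limit of Katzenberger [11], which was brought to SGD in [12]. Gradient noise is also known to merge or remove hidden neurons [13], and to select among parameters that represent the same function [14, 15, 16]. In our problem the tied minimizers represent *different* classifiers, and we determine globally where the drift ends.

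## 2 The Problem Setup

### 2.1 Rescaled MSE Loss and the Tied Minimizers

There are $K\ge4$ classes with $n$ samples each. Let $N=Kn$, and let $y_k\in\mathbb R^K$ be the one-hot labels. Throughout,
$$1\le d\le K-2,\qquad q:=K-1-d,\qquad \rho:=d/K .$$
The features $h_{k,i}\in\mathbb R^d$ form a matrix $H$ that depends smoothly on parameters $\theta$. The unconstrained feature model is the case $\theta=H$. Write $\Theta=(W,\theta,b)$. With $z=Wh_{k,i}+b$, the loss of one sample is
$$\ell_{k,i}=\tfrac12\|z-My_k\|^2+\tfrac{\alpha-1}2(z_k-M)^2+\tfrac{\lambda_W}2\|W\|_F^2+\tfrac{N\lambda_H}2\|h_{k,i}\|^2+\tfrac{\lambda_b}2\|b\|^2,$$
where $M,\lambda_W,\lambda_H,\lambda_b>0$. Its average is the rescaled objective of [1]. We write this average as $f+(\alpha-1)g$, so that $f$ is the vanilla loss.

Assume $\lambda:=\sqrt{NK\lambda_W\lambda_H}/M<1$, since otherwise the optimal features vanish. By [1, Theorem 3.1] (see also Lemma A.1), the minimizers of $f$ over $(W,H,b)$ are
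$$W=s_WU,\qquad h_{k,i}=s_HU^\top y_k,\qquad b=\frac{M}{K(1+\lambda_b)}\mathbf 1,\tag{1}$$
where $U\in\mathbb R^{K\times d}$ satisfies $U^\top U=I$ and $U^\top\mathbf 1=0$, and
$$s_Ws_H=M(1-\lambda),\qquad s_H/s_W=\sqrt{\lambda_W/(n\lambda_H)}.$$
Let $\mathcal M$ be the set of $\Theta$ that satisfy (1) and at which the Jacobian $\partial H/\partial\theta$ is surjective. It is a smooth manifold.

Put
$$J=I-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad P=UU^\top,\qquad Q=J-P,\qquad p_k=P_{kk}.$$
The matrix $P$ ranges over the Grassmannian $\mathcal G$ of rank-$d$ orthogonal projections with $P\mathbf 1=0$, and $p_k$ is the normalized squared norm of class $k$. A sample counts as correct if its true logit is strictly the largest. On $\mathcal M$, class $k$ is correct exactly when $P_{kk}>P_{lk}$ for all $l\ne k$. Its cosine margin [1] is $1-\max_{l\ne k}P_{kl}/\sqrt{p_kp_l}$.

### 2.2 Minibatch Training

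Let $L_t$ be the average loss on the $t$-th batch, which has size $B$. SGD with momentum $\beta\in[0,1)$ is
$$v_{t+1}=\beta v_t+(1-\beta)\nabla L_t(\Theta_t),\qquad \Theta_{t+1}=\Theta_t-\eta v_{t+1},\qquad v_0=0 .$$
Except in Section 3.4 we use *reshuffling*: each epoch cuts a fresh uniform permutation of the samples into $m=N/B\ge2$ batches. We set
$$\alpha=1+a\eta,\qquad a\ge0,$$
and let $\eta\to0$ with everything else fixed. The vanilla loss is the case $a=0$.

## 3 Main Theoretical Results

### 3.1 The Rescaling Threshold

Define
$$\Phi(P)=\sum_{k=1}^Kp_k^2 .$$
Then $K\Phi$ is Mardia's kurtosis [17] of the class means. Since $\sum_kp_k=d$, it measures how unequal the class norms are. Also define
$$a_\star=\frac\chi2\left(M\sqrt{\frac{\lambda_W}{n\lambda_H}}+K\lambda_W\right),\qquad \chi=\frac2{m(N-1)}\sum_{0\le i<j<m}(1-\beta^{j-i}).$$
Without momentum, $\chi=\frac{N-B}{B(N-1)}$, which is about $1/B$ for small batches.

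**Theorem 3.1 (Drift along the minimizers).** *Suppose the gradient flow of $f$ from $\Theta_0$ converges to a point $\bar\Theta(0)\in\mathcal M$. Let $\bar\Theta(\tau)$, $0\le\tau\le T$, solve*
$$\frac{d\bar\Theta}{d\tau}=\frac{M^2(1-\lambda)^2}{2K}\,(a_\star-a)\,\operatorname{grad}_{\mathcal M}\Phi .\tag{2}$$
*Then for every $\tau_0>0$, as $\eta\to0$,*
$$\max_{\tau_0\le\eta^2t\le T}\|\Theta_t-\bar\Theta(\eta^2t)\|\to0\quad\text{in probability.}$$

The proof is in Appendix A. We note two consequences.

- **Role of the architecture.** The network enters (2) only through the geometry of $\mathcal M$. It affects neither the potential nor the threshold.
- **Roles of the two rescaling parameters.** Increasing $\alpha$ opposes the noise. Increasing $M$ at a fixed step size raises the threshold, as does decreasing the batch size without momentum.

### 3.2 Characterizations of the Selected Solutions

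For $S\subset[K]$, let $J_S$ be the projection onto the zero-sum vectors supported on $S$. We call $P\in\mathcal G$

- **dropped** if $P=J_S$ with $|S|=d+1$. Then $d+1$ classes form a simplex ETF and the others lie at the origin.
- **merged** if $P=J-J_R$ with $|R|=K-d$. Then the classes in $R$ share a single feature and a single classifier.

**Theorem 3.2 (Landscape of the kurtosis).** *Every critical point of $\Phi$ on $\mathcal G$ with negative semidefinite Hessian is dropped or merged. Moreover:*

1. *A dropped point is a nondegenerate local maximizer if $K<\binom{d+2}2$, and has a direction of positive curvature if $K>\binom{d+2}2$.*
2. *The same holds for merged points with $q$ in place of $d$.*
3. *Every dropped or merged point has a direction of negative curvature.*

Comparing the two values gives the sharp bound
$$K\Phi\le d(K-1)-\frac{dq}{\max(d,q)+1}$$
for Mardia's kurtosis of $K$ points in $\mathbb R^d$. The case $d=1$ is classical [18].

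Call a maximal forward solution of (2) *regular* if the least singular value of $\partial H/\partial\theta$ stays bounded away from zero along it. This is automatic for unconstrained features. It also holds if the features are produced by a trainable linear layer whose $N$ inputs keep a uniformly positive definite Gram matrix.

**Theorem 3.3 (Selected solutions).** *Every regular solution of (2) exists for all time and converges. Outside a null set of starting points in $\mathcal M$, its limit satisfies the following.*

1. *If $a<a_\star$, it is dropped or merged. It is merged if $K>\binom{d+2}2$, and dropped if $K>\binom{q+2}2$.*
2. *If $a>a_\star$, it is neither dropped nor merged.*

Both theorems are proved in Appendix B. At a merged point, a fraction $1-d/K$ of the samples has cosine margin exactly zero. This is consistent with the observation in [1, Section 4] that zero margins become more frequent as $d$ decreases.

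### 3.3 Why Rescaling Helps: A Jump in Training Accuracy

We now take unconstrained features with *Gaussian initialization*: the entries of $W$, $H$ and $b$ are independent centered Gaussians, with one positive variance for each of the three blocks. Let $\mathrm{Acc}_\eta(\tau)$ be the training accuracy after $\lfloor\tau/\eta^2\rfloor$ steps.

**Theorem 3.4 (Discontinuous transition).** *There are absolute constants $C_0,C_1$ such that the following hold.*

1. *If $a<a_\star$, then*
$$\lim_{\tau\to\infty}\lim_{\eta\to0}\Pr\Big[\mathrm{Acc}_\eta(\tau)=\frac{d+1}K\Big]=1 .$$
2. *If $a\ge a_\star$ and $\min(d,q)\ge C_0\log K$, then with probability at least $1-1/K$ the solution of (2) satisfies*
$$\sup_{\tau\ge0}\max_{k,l}\big|P_{kl}(\tau)/\rho-\delta_{kl}\big|\le C_1\sqrt{\frac{\log K}d}\le\frac14 .\tag{3}$$
*In particular, $\lim_{\eta\to0}\Pr[\mathrm{Acc}_\eta(\tau)=1]\ge1-1/K$ for every $\tau>0$.*

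The proof is in Appendix C.

- **Accuracy is gained and then lost.** The point $\bar\Theta(0)$ does not depend on $a$. In the dimensions of part 2, vanilla MSE training therefore first fits every sample. It later loses $K-d-1$ classes, while the loss stays within $o(1)$ of its global minimum.
- **Margins.** Above the threshold, (3) keeps every cosine margin at $1-O(\sqrt{\log K/d})$.

### 3.4 Sampling with Replacement: A Continuous Transition

Now draw all samples in all batches independently and uniformly. We keep unconstrained features and Gaussian initialization, and take $\beta=0$ and $\lambda_W=\lambda_H$. Define
$$a_\dagger=\frac{M(1+2\lambda)}{4B\sqrt n\,(1+\lambda)},\qquad \gamma=\frac{4B\sqrt n\,(1-\lambda)}M\,(a-a_\dagger),$$
and note that $\gamma>-1$. Let $X_k(P)=\frac12(Qy_ky_k^\top P+Py_ky_k^\top Q)$, viewed as a vector field on $\mathcal G$.

**Theorem 3.5 (Continuous transition).** *For $\tau>0$, the iterate $\Theta_{\lfloor BN\tau/(M\eta)^2\rfloor}$ converges in law as $\eta\to0$ to a point of $\mathcal M$. Its projection $P(\tau)$ is the diffusion on $\mathcal G$ with uniform initial law and generator*
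$$\mathcal L=\frac12\sum_k\big(X_k^2-\gamma\,p_kX_k\big).$$
*Let $\nu_{K,T}$ be the law of $p_k(\tau)$ for independent uniform $k\in[K]$ and $\tau\in[0,T]$. If $K,T\to\infty$ with $d/K\to\rho_0\in(0,1)$ and $\gamma$ fixed, then*
$$\nu_{K,T}\Rightarrow\begin{cases}(1-\rho_0)\,\delta_0+\rho_0\,\delta_1,& \gamma\le0,\\[2pt] \mathrm{Beta}\big(\gamma\rho_0,\ \gamma(1-\rho_0)\big),&\gamma>0 .\end{cases}$$

The proof is in Appendix D.

- **Comparison to reshuffling.** For small $\lambda$ and $B\ll N$ we have $a_\dagger\approx a_\star/2$. At or below $a_\dagger$, a fraction $1-\rho_0$ of the classes has vanishing norm.
- **More classes need more rescaling.** Above $a_\dagger$, the relative variance of $p_k$ is $(1/\rho_0-1)/(1+\gamma)$. Keeping it bounded requires $\gamma$ of order $K/d$. The Beta law is the same as Wright's law for allele frequencies [19], with rescaling in the role of mutation.

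## 4 Conclusion

With fewer features than classes, the vanilla MSE loss does not decide which classes are separated. Minibatch noise decides against all but about $d$ of them, and a true-class weight $\alpha-1$ proportional to $\eta/B$ reverses this choice.

**Scope and future work.** The results concern the limit $\eta\to0$ on a fixed balanced dataset. As in [1], we penalize the features in place of the hidden weights. The exact accuracy and the Beta law are proved only for unconstrained features. We report no experiments. In practical networks, weight decay on the hidden layers also breaks the tie, and its effect on the threshold remains open.

---

# Appendices

**Notations and Organizations.** Appendices A–D prove the results of Sections 3.1–3.4 in order. We write $D=\operatorname{diag}(p_1,\dots,p_K)$ and $u_k=U^\top y_k$. Positive constants $c,C$ may change from line to line. We use two standard facts.

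**(Ł)** If $F$ is real analytic near $x_0$, then $\|\operatorname{grad}F\|\ge c|F-F(x_0)|^{e}$ near $x_0$ for some $e<1$ [20]. A gradient trajectory that eventually satisfies this inequality, with $F(x_0)$ its limiting value, has finite length.

**(S)** For a smooth vector field on a manifold, call an equilibrium *unstable* if its linearization has an eigenvalue with positive real part. The points whose trajectories converge to unstable equilibria form a null set. This follows from the center-stable manifold theorem; see [21].

## A Proof of Theorem 3.1

### A.1 Main Proof

By Lemma A.1 below and surjectivity of the Jacobian, $\nabla^2f$ is positive semidefinite on $\mathcal M$, and its kernel is the tangent space.

**One epoch.** Put $z_t=\Theta_t-\frac{\eta\beta}{1-\beta}v_t$, so that $z_{t+1}=z_t-\eta\nabla L_t(\Theta_t)$. While the iterates stay in a fixed compact set, $v_t$ is bounded and all estimates below are uniform. Consider an epoch that starts from $(z,v)$, and number its steps $0,\dots,m-1$. Then
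$$\Theta_j=z+\frac{\eta\beta^{j+1}}{1-\beta}v-\eta\sum_{i<j}(1-\beta^{j-i})\nabla L_i(z)+O(\eta^2).$$
The epoch therefore ends at
$$z^+=z-m\eta\nabla f(z)+\eta^2\xi(z)+O(\eta^3),\tag{4}$$
where, with the batch losses now taken at $\alpha=1$,
$$\xi=-ma\nabla g+\sum_{i<j}(1-\beta^{j-i})\nabla^2L_j\nabla L_i-\sum_j\frac{\beta^{j+1}}{1-\beta}\nabla^2L_j\,v .$$

Let $V=\frac1N\sum_{k,i}\|\nabla\ell_{k,i}\|^2$ at $\alpha=1$. On $\mathcal M$ the sample gradients sum to zero. Distinct batches contain distinct samples, so for $i\ne j$,
$$\mathbb E\,\nabla^2L_j\nabla L_i=-\frac1{N(N-1)}\sum_{\text{samples}}\nabla^2\ell\,\nabla\ell=-\frac{\nabla V}{2(N-1)} .$$
Given the past, the last term of $\xi$ has mean proportional to $\nabla^2f\,v$, which is normal to $\mathcal M$. Hence the tangential part of the conditional mean of $\xi$ is
$$-m\operatorname{grad}_{\mathcal M}\big(\tfrac\chi4V+ag\big).\tag{5}$$

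**The two potentials.** At a point (1), the residual of class $k$ is
$$r_k:=My_k-Wh_{k,i}-b=M(Q+\lambda P)y_k+\lambda_bb .\tag{6}$$
Since $M\lambda s_W=N\lambda_Hs_H$, we have $W^\top r_k=N\lambda_Hh_{k,i}$. Thus the derivative of $\ell_{k,i}$ in $h_{k,i}$ vanishes, and $\nabla_\theta\ell_{k,i}=0$ for every architecture.

The other two blocks of the sample gradient are $\lambda_WW-r_kh_{k,i}^\top$ and $\lambda_bb-r_k$, and both have mean zero. We also have
$$\|h_{k,i}\|^2=s_H^2p_k,\qquad \|r_k\|^2=\text{const}-M^2(1-\lambda^2)p_k,\qquad \sum_kp_k=d,$$
and the true logit is $M(1-\lambda)p_k+\text{const}$. So on $\mathcal M$,
$$V=\text{const}-\frac{M^2(1-\lambda^2)s_H^2}K\Phi,\qquad g=\text{const}+\frac{M^2(1-\lambda)^2}{2K}\Phi .\tag{7}$$
Because $a_\star=\frac{\chi(1+\lambda)s_H^2}{2(1-\lambda)}$, the vector (5) is $m$ times the right side of (2).

**Tracking.** Fix a small $\varepsilon>0$. To first order, (4) is an Euler scheme for the gradient flow of $f$. After $O_\varepsilon(1/\eta)$ steps, $z$ is therefore within $\varepsilon$ of $\bar\Theta(0)$.

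From then on, stop the process if it leaves a small fixed neighborhood of $\bar\Theta([0,T])$. In this neighborhood let $\pi$ be the nearest-point projection onto $\mathcal M$, and put $\delta=\|z-\pi z\|$. Expanding $\nabla f$ at $\pi z$ in (4) gives
$$\delta^+\le(1-c\eta)\delta+C\eta^2 .$$
After $j$ further epochs, $\delta\le(1-c\eta)^j\varepsilon+C\eta$.

Let $\mathsf T$ be the tangent projector at $\pi z$. The derivative of $\pi$ at $z$ is $\mathsf T+O(\delta)$, and $\mathsf T\nabla^2f(\pi z)=0$. Hence
$$\pi z^+=\pi z+\eta^2\,\mathsf T\xi(\pi z)+O(\eta\delta^2+\eta^3).$$
Over $T/(m\eta^2)$ epochs the remainders sum to $O(\varepsilon^2+\eta)$. The centered parts of $\eta^2\mathsf T\xi$ sum to a martingale whose maximum is $O(\eta)$ in $L^2$, by Doob's inequality. By (5) and Gronwall's inequality, $\pi z$ stays within $C\varepsilon$ of $\bar\Theta$ with probability tending to one. On this event the process is not stopped. Finally, $\Theta_t=z+O(\eta)$ throughout an epoch, and $\varepsilon$ is arbitrary. ∎

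### A.2 Supporting Lemma

**Lemma A.1.** *With unconstrained features, the critical points of $f$ with positive semidefinite Hessian are exactly the points (1), and the kernel of the Hessian there is the tangent space of $\mathcal M$. From Gaussian initialization, gradient flow converges almost surely to a point (1) with $U$ uniformly distributed.*

*Proof.* For fixed $W$, minimizing over $(H,b)$ is a strongly convex ridge regression. It separates into the centered features and the pair (global feature mean, bias). With $G=WW^\top/(N\lambda_H)$ and $e=\mathbf 1/\sqrt K$, its value is $M^2/(2K)$ times
$$\operatorname{tr}\big[\lambda^2G+(I+G)^{-1}\big]+e^\top\psi(G)e,\qquad \psi(x)=\frac1{1+1/\lambda_b+x}-\frac1{1+x}.\tag{8}$$
Note that $\psi'>0$. A second-order critical point of $f$ gives one of (8).

Rotating $W$ on the left leaves the trace unchanged. So $e$ is a second-order critical point of the Rayleigh quotient of $\psi(G)$, that is, a bottom eigenvector. Since $G$ is singular, $W^\top e=0$.

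Choose the $d$ left singular vectors of $W$ in $e^\perp$. Varying a singular value $\sigma$ of $W/\sqrt{N\lambda_H}$ then changes (8) only through $\lambda^2\sigma^2+(1+\sigma^2)^{-1}$. On $\sigma\ge0$, the only second-order critical point of this function is the nondegenerate minimum $\sigma_*=\sqrt{1/\lambda-1}$. Solving for $(H,b)$ gives (1), and these points minimize both terms of (8).

Near these points, (8) exceeds its minimum by at least $c\sum_i(\sigma_i-\sigma_*)^2+c\|W^\top e\|^2$. The optimal $W$ form a regular level set of $W\mapsto(W^\top W,W^\top e)$, so this is at least a constant times the squared distance to them. Together with strong convexity in $(H,b)$, this identifies the kernel of the Hessian.

Since $f$ is a coercive polynomial, (Ł) and (S) give almost sure convergence to (1). For orthogonal $O$ with $O\mathbf 1=\mathbf 1$, the isometry
$$(W,H,b)\mapsto(OW,\ H(O^\top\otimes I_n),\ Ob)$$
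preserves $f$ and the initial law. Hence $U$ is uniform. ∎

## B Proofs of Theorems 3.2 and 3.3

### B.1 Proof of Theorem 3.2

Since $Q_{kk}=1-1/K-p_k$, the difference $\Phi(Q)-\Phi(P)$ is constant. This *duality* $P\leftrightarrow Q$ exchanges $d$ with $q$, and dropped points with merged points.

For $X=QXP$, let $P(t)=e^{t(X-X^\top)}Pe^{-t(X-X^\top)}$. Then
$$\Phi(P(t))=\Phi(P)+4t\operatorname{tr}(DX)+t^2\Big[4\sum_kX_{kk}^2+2\operatorname{tr}D(XX^\top-X^\top X)\Big]+O(t^3).\tag{9}$$
Let $P$ be critical with negative semidefinite Hessian. Then $QDP=0$, so the ranges of $P$ and $Q$ are invariant under the operator $A=JDJ$ on $\mathbf 1^\perp$. Taking $X=uv^\top$ with a unit vector $u\in\operatorname{ran}Q$ and any $v\in\operatorname{ran}P$ gives
$$2\sum_ku(k)^2v(k)^2\le v^\top Dv-(u^\top Du)\|v\|^2 .\tag{10}$$

The spectrum of $A$ is given by the usual secular equation [22]. For $x\perp\mathbf 1$, the equation $Ax=\mu x$ says that $(p_k-\mu)x(k)$ does not depend on $k$. There are two cases.

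- If $\mu$ is a value of $p$, the solutions are the zero-sum vectors supported on that level set.
- Otherwise $x(k)\propto1/(p_k-\mu)$ and $\sum_k1/(p_k-\mu)=0$. This gives one simple eigenvalue between any two consecutive values of $p$, and no others.

**Step 1: a spectral gap.** Let $\mu_+$ be the least eigenvalue of $A$ on $\operatorname{ran}P$, and $\mu_-$ the largest on $\operatorname{ran}Q$. By (10), $\mu_+\ge\mu_-$.

Suppose they are equal. The common eigenspace has dimension at least two, so it consists of all zero-sum vectors on a level set $S$. By (10), it is a sum of two nonzero subspaces with disjoint supports. Their dimensions add up to at most $|S|-2$, a contradiction. Thus $\mu_+>\mu_-$. In particular, $p$ is not constant.

**Step 2: at most one intermediate class.** Call $k$ *intermediate* if $\min p<p_k<\max p$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors spanning $\operatorname{ran}P$, with $(p_k-\mu_i)v_i(k)=\kappa_i$ for all $k$. Since $p_k=\sum_iv_i(k)^2$, every $p_k<\mu_+$ is a fixed point of
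$$F(x)=\sum_i\frac{\kappa_i^2}{(\mu_i-x)^2},\qquad x<\mu_+ .$$

Suppose $k$ is intermediate and $p_k<\mu_+$. Then $F$ is strictly convex and fixes both $\min p$ and $p_k$. It has no other fixed point, and $F'(p_k)>1$.

If $p_l=p_k$ for some $l\ne k$, then $u=(y_k-y_l)/\sqrt2$ is an eigenvector with eigenvalue $p_k<\mu_+$, so $u\in\operatorname{ran}Q$. Take
$$v=\sum_i\frac{v_i(k)}{\mu_i-p_k}\,v_i .$$
Then $v(k)=v(l)=F'(p_k)/2$, and the right side of (10) also equals $F'(p_k)/2$. So (10) gives $F'(p_k)\le1$, a contradiction.

Hence at most one intermediate class has $p_k<\mu_+$. By duality, at most one has $p_k>\mu_-$. Every class satisfies at least one of these two inequalities. If there were more than one intermediate class, there would be exactly two, say $k$ and $l$, with
$$p_k\le\mu_-<\mu_+\le p_l .$$
But $p_k,p_l$ would be consecutive values of $p$, each taken once, so $[p_k,p_l]$ would contain only one eigenvalue. This is a contradiction.

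**Step 3: the remaining candidates.** Let $S$ and $R$ be the sets where $p$ is largest and smallest. In decreasing order, the eigenspaces of $A$ are $\operatorname{ran}J_S$, then one or two lines, then $\operatorname{ran}J_R$. By Step 1, $\operatorname{ran}P$ is the sum of an initial segment of this list.

So $P=J_S$, or $P=J-J_R$, or there is one intermediate class $o$ and $P=J_S+vv^\top/\|v\|^2$. In the last case $|S|=d$, $|R|=q$, and $v(k)\propto1/(p_k-\mu)$ with $p_o<\mu<\max p$. After scaling,
$$v=\frac{x+q}d\ \text{ on }S,\qquad v(o)=-x,\qquad v=-1\ \text{ on }R,\qquad\text{for some }x>1 .$$

**Step 4: excluding the last case.** Let $x$ vary, and put $w=x^2+q$ and $z=(x+q)^2+dw$. Along this curve, $\Phi$ equals
$$\phi(x)=d\Big(1-\frac wz\Big)^2+\frac{d^2(x^4+q)}{z^2}.$$
Differentiating gives $\phi'(x)=-4dq\,x(x^2-1)\,\Gamma(x)/z^3$, where
$$\Gamma(x)=2q-d(d+1)+q(q-1)\Big(\frac3{x+1}+\frac{q+d}{x(x+1)}\Big).$$
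If $q=1$, then $d\ge2$ and $\Gamma$ has no zero. If $q\ge2$, then $\Gamma'<0$, so $\phi''>0$ at any critical point $x>1$. Both cases contradict the assumption on $P$.

**Step 5: curvature.** Let $P=J_S$ with $|S|=d+1$. Then $D$ equals $\frac d{d+1}$ on $S$ and $0$ elsewhere, so $QDP=0$. The range of $Q$ is $\operatorname{ran}J_{S^c}\oplus\mathbb Ru$, where the unit vector $u$ is constant on $S$ and on $S^c$, with $u(k)^2=\frac q{K(d+1)}$ on $S$. Write $X=X_0+uv^\top$ accordingly. The bracket in (9) becomes
$$-\frac{2d}{d+1}\|X_0\|_F^2+\frac4{K(d+1)}\Big[K-\binom{d+2}2\Big]\|v\|^2 .$$
This proves part 1. For part 3, use $X_0$ if $q\ge2$, and use $v$ if $q=1$, when $K=d+2<\binom{d+2}2$. Duality gives the statements for merged points. ∎

### B.2 Proof of Theorem 3.3

We may assume $a\ne a_\star$. Since $\Phi$ is bounded and monotone along (2), the speed is square integrable. So the solution has finite length on bounded time intervals. By regularity it cannot leave $\mathcal M$, and it exists for all time.

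A tangent vector $X+X^\top$ of $\mathcal G$ lifts to $\dot U=XU$. Through the pseudoinverse of $\partial H/\partial\theta$, it lifts further to a tangent vector of $\mathcal M$ of norm at most $C\|X\|_F$. Hence, along the solution,
$$\|\operatorname{grad}_{\mathcal M}\Phi\|\ge c\,\|\operatorname{grad}_{\mathcal G}\Phi\| .$$
Apply (Ł) on $\mathcal G$, covering the compact level set of the limiting value of $\Phi$ by finitely many neighborhoods. The solution has finite length, so it converges to a critical point in $\mathcal M$.

The map $\mathcal M\to\mathcal G$ is a submersion. Therefore the limiting $P$ is critical on $\mathcal G$, and the two Hessians have the same numbers of positive and of negative eigenvalues. Both parts now follow from (S) and Theorem 3.2. ∎

## C Proof of Theorem 3.4

With unconstrained features, the metric on $\mathcal M$ is $(s_W^2+ns_H^2)\|\dot U\|_F^2$. In the coordinate $U$,
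$$\operatorname{grad}_{\mathcal M}\Phi=\frac4{s_W^2+ns_H^2}\,QDU .\tag{11}$$
For $a\ne a_\star$, a linear time change turns (2) into $\dot U=\pm QDU$, with the sign of $a_\star-a$.

By Lemma A.1, $U(0)$ is uniform. Each set $\{P_{kk}=P_{kl}\}$ with $k\ne l$ is the zero set of a nonzero analytic function on $\mathcal G$, and the flow maps are diffeomorphisms. So at any fixed $\tau$ there are almost surely no ties. By Theorem 3.1, $\mathrm{Acc}_\eta(\tau)$ equals the accuracy of $\bar\Theta(\tau)$ with probability tending to one. It remains to study the flow.

### C.1 Below the Threshold

We show that almost surely exactly $d+1$ classes are correct for all large $\tau$. By Theorem 3.3, there are two cases.

**Case I: the limit is $J_S$.** The classes in $S$ are eventually correct. Their vectors tend to a regular simplex centered at the origin, while $u_k\to0$ for $k\notin S$. For such $k$, eventually
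$$\max_{j\in S}\langle u_j,u_k\rangle\ge c\|u_k\|\ge\|u_k\|^2,$$
so class $k$ is not correct.

**Case II: the limit is $J-J_R$, with $K\le\binom{q+2}2$.** The $d$ classes outside $R$ are eventually correct. For $k\in R$ and $j\notin R$ we have $P_{jk}\to-1/K$, so only comparisons within $R$ matter. The vectors $u_k$, $k\in R$, have a common limit $\bar u$ with $\|\bar u\|^2=\frac d{K(q+1)}$.

Fix $k\ne l$ in $R$, and put $\delta=u_k-u_l$ and $s=(u_k+u_l)/2$. Subtracting two rows of $\dot U=QDU$ gives
$$\dot\delta=\Lambda(U)\delta,\qquad \Lambda(U)=\tfrac12(p_k+p_l)I+2ss^\top-U^\top DU .$$
As $\tau\to\infty$,
$$\Lambda\to-\sigma I+\Delta\frac{\bar u\bar u^\top}{\|\bar u\|^2},\qquad \sigma=\frac q{q+1},\qquad \Delta=\frac{(q+2)d}{K(q+1)} .$$
The bound on $K$ says that $\Delta\le\sigma$. Thus $\kappa:=\sigma-\Delta/2$ is positive.

*We claim that $e^{\kappa\tau}\delta\to0$ has probability zero.* Consider the set
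$$\{(U,\zeta,r):\ \zeta\in\mathbb R^d,\ r\in\mathbb R,\ u_k-u_l=r\zeta,\ \|u_k-u_l\|<1\}.$$
It is a manifold, because $Q(y_k-y_l)\ne0$ there, which makes $U\mapsto u_k-u_l$ a submersion. It carries the flow
$$\dot U=QDU,\qquad \dot\zeta=(\Lambda(U)+\kappa I)\zeta,\qquad \dot r=-\kappa r .$$
For any $U_\infty$ with projection $J-J_R$, the equilibrium $(U_\infty,0,0)$ has the eigenvalue $\Delta/2>0$, in the direction $\zeta=\bar u$. By (S), these equilibria attract a null set. If $e^{\kappa\tau}\delta\to0$, then for some integer $j$ this null set contains $(U(j),\delta(j)/r,r)$ for every $r>0$. Fubini's theorem proves the claim.

We may therefore assume $\delta\ne0$. Let $\psi$ be the squared cosine of the angle between $\delta$ and $\bar u$. Then
$$\dot\psi=2\Delta\psi(1-\psi)+o(1),\qquad \frac d{d\tau}\log\|\delta\|=-\sigma+\Delta\psi+o(1).$$
At large times $\psi$ can cross $1/4$ only upward. If it stayed below $1/4$, we would have $e^{\kappa\tau}\delta\to0$. So almost surely $\psi\ge1/4$ eventually. Since $u_k\to\bar u$, the difference $P_{kk}-P_{kl}=\langle u_k,\delta\rangle$ then has the same sign as $\langle\bar u,\delta\rangle\ne0$.

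This holds for every pair in $R$. Hence exactly one class in $R$ is correct, namely the one maximizing $\langle\bar u,u_k\rangle$. ∎

### C.2 Above the Threshold

The matrix $Q$ is also uniform at time zero and obeys the same flow as $P$. If $q<d$, the bound (3) for $Q$ implies the bound for $P$, after enlarging the constants. So assume $d\le q$, which gives $\rho<1/2$. Put $\epsilon=\sqrt{\log K/d}$, which is as small as we wish if $C_0$ is large.

**Initialization.** With probability at least $1-1/K$, the following hold for an absolute constant $c_1$:

- (a) $|P_{kl}-\rho\delta_{kl}|\le C\epsilon\rho$ for all $k,l$.
- (b) Each column of $P$ has at least $0.9K$ off-diagonal entries of modulus at least $2c_1\sqrt{\rho/K}$.

For a fixed unit vector $x\perp\mathbf 1$ and $0<t<1$, the probability that $|\frac{K-1}d\|Px\|^2-1|>t$ is at most $2e^{-cdt^2}$ [23]. Applying this in the directions $J(y_k\pm y_l)$ and polarizing gives (a).

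For (b), use invariance under the rotations that fix $\mathbf 1$ and $y_k$. Given $p_k$, the off-diagonal entries of column $k$ are distributed as
$$\text{const}+t\,\frac{\zeta_j-\bar\zeta}{\|\zeta-\bar\zeta\mathbf 1\|},\qquad t^2=p_k-\frac{p_k^2}{1-1/K},$$
where $\zeta\in\mathbb R^{K-1}$ is standard Gaussian and $\bar\zeta$ is the mean of its entries. Under (a), $t^2\ge\rho/4$. If also $\|\zeta\|\le2\sqrt K$, the entries of modulus below $2c_1\sqrt{\rho/K}$ correspond to values $\zeta_j$ in one interval of length $16c_1$. For small $c_1$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that no such interval contains more than $K/20$ of them. The exceptional probability is $Ce^{-cK}$, and a union bound gives (b).

**Movement of the columns.** If $a=a_\star$ the flow is constant, and (a) suffices. Otherwise put $x_k=p_k/\rho-1$ and $X=\operatorname{diag}(x)$. After a further linear time change,
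$$\dot P=-(QXP+PXQ).$$
Since $Qy_k=y_k-\mathbf 1/K-Py_k$,
$$\|\dot Py_k\|\le\|x\|_\infty\big(3\|Py_k\|+K^{-1/2}\big).$$
Let $\mathcal I(\tau)=\int_0^\tau\|x\|_\infty$. While $\mathcal I\le1$, each column moves by at most $C\mathcal I\sqrt\rho$. So each entry $P_{kl}=\langle Py_k,Py_l\rangle$ moves by at most $C\mathcal I\rho$. It suffices to prove that $\mathcal I(\infty)\le C\epsilon$.

**Contraction.** Suppose $\mathcal I\le c_2$, a small absolute constant. By (b) and the bound on the movement, each column retains $0.8K$ off-diagonal entries of modulus at least $c_1\sqrt{\rho/K}$. Any two columns share at least $0.6K$ such positions.

Since $\sum_jP_{kj}Q_{kj}=0$,
$$\dot x_k=\sum_{j\ne k}w_{kj}(x_j-x_k),\qquad w_{kj}=\frac2\rho P_{kj}\Big(P_{kj}+\frac1K\Big)\ge\frac{P_{kj}^2}\rho-\frac1{dK}.$$
Apply this at a largest and at a smallest coordinate. The oscillation $\operatorname{osc}x=\max x-\min x$ satisfies, for almost every $\tau$,
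$$\frac d{d\tau}\operatorname{osc}x\le-\big(0.6\,c_1^2-1/d\big)\operatorname{osc}x .$$
Since $\sum_kx_k=0$, we have $\|x\|_\infty\le\operatorname{osc}x$. With (a), this gives $\mathcal I\le C\epsilon<c_2$ for large $C_0$. So $\mathcal I$ never reaches $c_2$, and (3) follows. ∎

## D Proof of Theorem 3.5

We use $\sum_kX_k=0$ and the following identity, obtained by differentiating the formula for $X_k$ along $X_k$:
$$X_k^2P=\tfrac12(Q_{kk}-p_k)X_k+\tfrac12\big(p_k\,Qy_ky_k^\top Q-Q_{kk}\,Py_ky_k^\top P\big).\tag{12}$$

### D.1 The Limiting Diffusion

We use Katzenberger's theorem [11] in the following form; see [12] for its application to SGD. Suppose $\mathcal M$ is a compact manifold of minimizers of a smooth function $f$, along which the kernel of $\nabla^2f$ is the tangent space. Let $\Pi$ be the limit map of gradient flow, which is smooth on the basin of $\mathcal M$. Consider steps $-\eta\nabla L-a\eta^2\nabla G$, where the pairs $(L,G)$ are drawn independently from a fixed law on finitely many smooth functions, with mean $(f,g)$. If $\Theta_0$ lies in the basin, then for $\tau>0$ the iterate $\Theta_{\lfloor\tau/\eta^2\rfloor}$ converges in law to the diffusion on $\mathcal M$ that starts at $\Pi(\Theta_0)$ and has generator
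$$F\mapsto\tfrac12\,\mathbb E\,\nabla^2(F\circ\Pi)[\nabla L,\nabla L]-a\langle\nabla g,\operatorname{grad}_{\mathcal M}F\rangle .$$

Lemma A.1 verifies the hypotheses and gives the uniform initial law. Invariance under rotations of feature space makes $P$ a diffusion on $\mathcal G$. Its generator is determined by its covariance and by the tangential part of its drift.

**Reduction by symmetry.** By (6), the negative gradient of a sample of class $k$ is $\xi(Jy_k)$. Here $\xi(y)$, for $y\perp\mathbf 1$, has the $(W,H,b)$ blocks
$$\Big(s_H\big[M(Q+\lambda P)y+\lambda_bb\big]y^\top U-\lambda_WW,\quad 0,\quad M(Q+\lambda P)y\Big).$$
Expand the projection belonging to $\Pi(\Theta+t\xi(y))$ as $P+tP_1(y)+t^2P_2(y)+O(t^3)$. The coefficients are polynomials in $y$ of degrees at most $2$ and $4$. The noise contributes
$$\text{covariance }\ \frac1{BK}\sum_kP_1(Jy_k)^{\otimes2}\qquad\text{and drift }\ \frac1{BK}\sum_kP_2(Jy_k).$$

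Let $O$ be orthogonal, fix $\mathbf 1$, and commute with $P$. Acting by $O$ on the classes and by $U^\top OU$ on feature space fixes $\Theta$ and sends $\xi(y)$ to $\xi(Oy)$. Hence $P_i(Oy)=OP_i(y)O^\top$.

Taking $O=I-2J$ shows that the terms of odd degree vanish. The sums over $k$ of the quadratic terms depend on the vectors $Jy_k$ only through $\sum_kJy_ky_k^\top J=J$. These sums and the constant terms therefore commute with $O=I-2P$, so they have no tangential part. As $P_1$ is tangent, only the top-degree terms of $P_1$ and $P_2$ matter. They can be computed with $\xi(y)$ replaced by its quadratic part,
$$\big(Ms_H(Q+\lambda P)yy^\top U,\ 0,\ 0\big).$$

**A planar computation.** Let $y=Jy_k$, and let $v,u$ be the unit vectors along $Py,Qy$; the degenerate cases follow by continuity. Rotate feature space so that $v$ is the first column of $U$. With $\epsilon=tM/\sqrt n$, the perturbation changes only the first column $w$ of $W/s_W$, to
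$$w=(1+\epsilon\lambda p_k)\,v+\epsilon\sqrt{p_kQ_{kk}}\;u .$$
Let $h\in\mathbb R^K$ list the first coordinates of the class means, divided by $s_H$. Initially $h=v$. Gradient flow moves only $w$ and $h$, within the plane spanned by $u,v$. Since $\lambda_W=\lambda_H$, after a time change it reads
$$\dot w=h-(1-\lambda)\|h\|^2w-\lambda w,\qquad \dot h=w-(1-\lambda)\|w\|^2h-\lambda h .$$
Let $\phi_w,\phi_h$ be the angles measured from $v$. Then
$$\dot\phi_w=-\frac{\|h\|}{\|w\|}\sin(\phi_w-\phi_h),\qquad \dot\phi_h=\frac{\|w\|}{\|h\|}\sin(\phi_w-\phi_h).$$

The imbalance $\|w\|^2-\|h\|^2$ starts at $2\epsilon\lambda p_k+O(\epsilon^2)$ and decays at rate exactly $2\lambda$. The angle difference starts at
$$\phi_0=\epsilon\sqrt{p_kQ_{kk}}\,(1-\epsilon\lambda p_k)+O(\epsilon^3)$$
and decays at rate $2+O(\epsilon)$. Integrating $\dot\phi_w+\dot\phi_h$ shows that the common limiting angle is
$$\frac{\phi_0}2\Big(1+\frac{\epsilon\lambda p_k}{1+\lambda}\Big)+O(\epsilon^3).$$
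The tangential change of $P$ is therefore
$$\Big(\epsilon-\frac{\lambda^2}{1+\lambda}\epsilon^2p_k\Big)X_k+O(\epsilon^3).$$

**The generator.** In the time unit of the theorem, the covariance is $\sum_kX_k^{\otimes2}$. Adding the contribution of $g$ from (7) and (11), the tangential drift is
$$-\Big(\frac{\lambda^2}{1+\lambda}+\frac{2aB\sqrt n\,(1-\lambda)}M\Big)\sum_kp_kX_k=-\frac{1+\gamma}2\sum_kp_kX_k .$$
By (12), these are the covariance and tangential drift of $\mathcal L$.

### D.2 The Law of the Class Norms

Write $\bar p_k=p_k-\rho$. Since $\sum_kX_k=0$, we may replace $p_k$ by $\bar p_k$ in $\mathcal L$. For a polynomial $\varphi$, put
$$\mathcal A\varphi(p)=p(1-p)\varphi'(p)-\gamma(p-\rho)\varphi(p),\qquad \omega(p)=p(1-p)-\gamma(p-\rho)^2 .$$
Thus $\omega=\mathcal A(p-\rho)$. Constants below depend only on $\gamma$ and $\varphi$.

**Step 1: comparison with a commuting system.** Let $P'$ solve the same stochastic equation as $P$, with the same starting point and Brownian motion $Z$, but with $Q'=I-P'$ in place of $Q$.

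By (12), both Itô drifts are given by one fixed polynomial in $P$, $Q$ and their diagonal parts. These matrices have operator norm at most one. In Frobenius norm they differ from their primed versions by at most $\|P-P'\|_F+1$, because $\|I-J\|_F=1$. For the noise coefficients,
$$\sum_k\|Qy_ky_k^\top P-Q'y_ky_k^\top P'\|_F^2\le2\|Q-Q'\|_F^2+2\|P-P'\|_F^2 .$$
Itô's formula and Gronwall's inequality now give, uniformly in $K$,
$$\mathbb E\|P(\tau)-P'(\tau)\|_F^2\le e^{C\tau}.\tag{13}$$

The process $P'$ is explicit. Let the starting point be $U_0U_0^\top$. For $x\in\mathbb R^K$, let $P'(x)$ be the projection onto the range of $e^{\operatorname{diag}(x)/2}U_0$. Then $\partial_kP'$ is the primed vector field $X_k$. So $P'(\tau)=P'(x_\tau)$, where
$$dx=dZ-\tfrac\gamma2\,\bar p\,d\tau,\qquad x_0=0 .$$
Here and in Steps 2 and 3, $p$ is the diagonal of $P'$. For
$$\Psi(x)=\log\det\big(U_0^\top e^{\operatorname{diag}(x)}U_0\big)-\rho\sum_kx_k,$$
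we have $\partial_k\Psi=\bar p_k$ and $\partial_kp_k=p_k(1-p_k)$.

Fix $T_0\ge2$. Let $\nu'$ be the law of $p_k$, averaged over $k$ and over $[0,T_0]$. Its mean is $\rho$.

**Step 2: the case $-1<\gamma\le0$.** Itô's formula gives
$$\mathbb E\Psi(x_{T_0})=\frac{KT_0}2\int\omega\,d\nu'=\frac{KT_0}2\Big[(1+\gamma)\int p(1-p)\,d\nu'+|\gamma|\rho(1-\rho)\Big].$$
By the Cauchy–Binet formula, $\Psi(x)\le\max_{|S|=d}\langle\mathbf 1_S-\rho\mathbf 1,x\rangle$. Each vector $\mathbf 1_S-\rho\mathbf 1$ has norm at most $\sqrt K/2$, and its inner product with $\bar p$ is at most $K\rho(1-\rho)$. Therefore
$$\mathbb E\Psi(x_{T_0})\le\tfrac12K\sqrt{T_0}+\tfrac12|\gamma|KT_0\,\rho(1-\rho).$$
Comparing the two expressions gives
$$(1+\gamma)\int p(1-p)\,d\nu'\le T_0^{-1/2}.\tag{14}$$

**Step 3: the case $\gamma>0$.** The drift of $x$ is bounded, with bounded derivatives of all orders. So for $\tau>0$, $x_\tau$ has a smooth positive density with Gaussian bounds, which justifies integration by parts. Let $s$ be the gradient of its logarithm, and $\mathsf h(\tau)$ its differential entropy. Then
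$$\mathbb E\big[\varphi(p_k)(s_k+\gamma\bar p_k)\big]=-\mathbb E\,\mathcal A\varphi(p_k),\qquad \dot{\mathsf h}=\tfrac12\,\mathbb E\langle s,s+\gamma\bar p\rangle .\tag{15}$$
Taking $\varphi=p-\rho$ and combining these identities gives
$$\mathbb E\|s+\gamma\bar p\|^2=2\dot{\mathsf h}-\gamma\sum_k\mathbb E\,\omega(p_k).$$

Since $\mathbb E\|x_{T_0}\|^2\le CKT_0^2$, we have $\mathsf h(T_0)\le CK\log T_0$. By Girsanov's theorem, $x_1$ has relative entropy at most $\gamma^2K/8$ with respect to the standard Gaussian, so $\mathsf h(1)\ge-CK$. Integrate the last display over $[1,T_0]$, and apply the Cauchy–Schwarz inequality to the first identity in (15). The interval $[0,1]$ changes the averages by $O(1/T_0)$. For $|\varphi|\le1$ on $[0,1]$ we obtain
$$\Big(\int\mathcal A\varphi\,d\nu'\Big)^2+\gamma\int\omega\,d\nu'\le\frac{C\log T_0}{T_0}.\tag{16}$$

**Step 4: a lower bound for the original process.** We show that
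$$\int\omega\,d\nu_{K,T}\ge0\qquad\text{whenever }\mu:=\tfrac{K-1}2-\gamma>0 .\tag{17}$$
The argument is in the spirit of the Fisher information identity for Lyapunov exponents in [24].

The law of $P(\tau)$ is the average image of the uniform measure under a smooth stochastic flow on the compact manifold $\mathcal G$. It therefore has a smooth positive density $\pi_\tau$, with $\pi_0=1$. The covariant derivative of $X_k$ acts on tangent blocks $Y=QYP$ by $Y\mapsto\frac12(Qy_ky_k^\top Y-Yy_ky_k^\top P)$. Its trace is
$$\operatorname{div}X_k=\tfrac12(d\,Q_{kk}-q\,p_k)=-\tfrac{K-1}2\,\bar p_k .$$
With $s_k=X_k\log\pi_\tau$, integration by parts gives, for smooth $F$,
$$\mathbb E[X_kF-\gamma\bar p_kF]=\mathbb E[F(\mu\bar p_k-s_k)].$$
Apply this first with $F=s_k$ and then with $F=\bar p_k$, and use $X_kp_k=p_kQ_{kk}\le p_k(1-p_k)$:
$$\frac d{d\tau}\int\pi_\tau\log\pi_\tau=\frac12\sum_k\mathbb E\big[s_k(\mu\bar p_k-s_k)\big]\le\frac\mu2\sum_k\mathbb E\big[\bar p_k(\mu\bar p_k-s_k)\big]\le\frac\mu2\sum_k\mathbb E\,\omega(p_k).$$
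The relative entropy starts at zero and is nonnegative. Integrating over $[0,T]$ proves (17).

**Step 5: passing to the limit.** Cut $[0,T]$ into windows of length $T_0$, and restart $P'$ from $P$ at the beginning of each. By (13), $\nu_{K,T}$ is within Wasserstein distance $e^{CT_0}/\sqrt K+T_0/T$ of a mixture of laws $\nu'$. The bounds (14) and (16) are uniform in $K$ and in the starting point. They pass to mixtures because their left sides are convex in $\nu'$.

Let $\nu$ be any limit point of $\nu_{K,T}$. It has mean $\rho_0$. It satisfies the relevant bound, with $\rho_0$ in place of $\rho$, for every $T_0$. Now let $T_0\to\infty$.

If $\gamma\le0$, then (14) shows that $\nu$ is supported on $\{0,1\}$, and its mean determines it.

If $\gamma>0$, then (16) and (17) give $\int\mathcal A\varphi\,d\nu=0$. For $\varphi=p^j$ this reads
$$\int p^{j+1}\,d\nu=\frac{j+\gamma\rho_0}{j+\gamma}\int p^j\,d\nu .$$
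These are the moments of $\mathrm{Beta}(\gamma\rho_0,\gamma(1-\rho_0))$, and moments determine a law on $[0,1]$. ∎
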